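\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\sF}{\mathscr F}
\newcommand{\sY}{\mathscr Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\op}{\mathrm{op}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
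\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Stochastic Linear-Quadratic Optimal Control\\ with a Forward-Looking Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study linear-quadratic Gaussian control when the observed signal contains the solution of a backward equation, and hence a forecast of the control. A square-integrable control is admissible if it is adapted to the observation that it generates. For a uniformly convex cost and sufficiently weak anticipation, the optimal control exists, is unique and is linear. On the other hand, for piecewise continuous coefficients, any nonzero anticipation lets admissible controls disclose hidden information without error through nondegenerate noise. If the state and observation noises are independent, such controls track a large Gaussian target that the uncontrolled sensor does not see better than all linear controls, by an arbitrarily large factor. Our central result concerns tracking a hidden Gaussian vector with one terminal decision whose forecast is observed up to the decision time. For this class, in all dimensions, we prove that a linear control is optimal if and only if one explicit inequality holds.

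\medskip
\noindent{\bf Key words.}
linear-quadratic, partial observation, forward-backward system, separation principle, nonlinear control, relative entropy.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.}
49N10, 49N30, 60H10, 93E11, 93E20.

\section{Introduction}

Let $(\Omega,\sF,\PP)$ be a complete probability space carrying a standard normal vector $\theta$ and two standard vector Brownian motions $W$ and $W'$, all three independent. Let $\FF=\{\sF_t\}$ be the usual augmentation of their filtration, with $\theta$ measurable at time $0$, and write $\E_t=\E[\,\cdot\,|\sF_t]$. Denote by $\cU$ the Hilbert space of square-integrable, $\FF$-progressive, $\R^m$-valued processes on $[0,T]$.

For $u\in\cU$, consider the forward-backward system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+Bu)\,dt+C\,dW+D\,dW', & X(0)&=x+\varSigma\theta,\\
-dP&=(A_1X+A_2P+B_1u)\,dt-Z\,dW-Z'\,dW', & P(T)&=GX(T),
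\end{aligned}\right.
\end{equation}
whose coefficients are deterministic and bounded. It has a unique square-integrable adapted solution $(X,P,Z,Z')$. The controller observes
\begin{equation}\label{obs}
dY=(H_1X+H_2P)\,dt+dW,\qquad Y(0)=0,
\end{equation}
and pays
\begin{equation}\label{cost}
J(u)=\E\Big\{\phi_0\big(\theta,X(T),P(0)\big)+\int_0^T\phi_1\big(t,\theta,X(t),P(t),u(t)\big)\,dt\Big\}.
\end{equation}
Here $\phi_0$ and $\phi_1(t,\cdot)$ are polynomials of degree at most two. Let $\sY^u=\{\sY^u_t\}$ be the usual augmentation of the filtration of $Y=Y^u$. Following Sun and Xiong \cite{SX}, we take as the set of {\it admissible controls}
$$\cU_{ad}=\{u\in\cU\mid u\text{ is progressively measurable with respect to }\sY^u\}.$$
An admissible control is called {\it linear} if $u(t)=k_0(t)+\int_0^tk(t,s)\,dY^u(s)$ for some deterministic square-integrable $k_0$ and $k$.

\medskip
\noindent{\bf Problem (F).} Minimize $J(u)$ over $u\in\cU_{ad}$.
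\medskip

When $H_2=0$, only past controls influence the observation. This is the territory of the separation principle \cite{Wonham}. The circular dependence between $u$ and $\sY^u$ is already delicate there; see Georgiou and Lindquist \cite{GL}. Sun and Xiong \cite{SX} treat the forward problem over the whole of $\cU_{ad}$, using the fact that the estimation error does not depend on the control. They close by proposing that the same idea could handle backward and forward-backward systems. In earlier work on such systems, for example \cite{HWX,WWX}, the information is a fixed filtration or comes from the forward state.

When $H_2\ne0$, the circularity is no longer causal. The variable $P(t)$ is a conditional expectation of the future, so today's observation responds to tomorrow's control. A central bank that learns from market prices is in this position. Bernanke and Woodford \cite{BW} showed that reacting to forecasts can destroy existence or uniqueness of equilibrium. Working with linear equilibria, Svensson and Woodford \cite{SW} found that estimation and optimization no longer separate, and Lubik, Matthes and Mertens \cite{LMM} found sunspot solutions on an infinite horizon. We know of no result that decides, in this setting, whether a linear control is optimal among all admissible ones.

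That is the question of this paper. There is one controller with perfect recall, the model is linear and Gaussian, and the cost is convex. Nevertheless the answer depends on the coefficients.
\begin{enumerate}[(a)]
\item For a given uniformly convex cost and sufficiently weak anticipation, Problem (F) has a unique optimal control, and it is linear (Theorem \ref{thm:weak}).
\item For piecewise continuous coefficients, any nonzero anticipation allows an admissible control to reveal hidden information exactly. If $C=0$, linear controls learn nothing about an initial variable that is independent of the uncontrolled observation, and they can lose by an unbounded factor (Theorem \ref{thm:leak}).
\item Suppose that the hidden variable is static, that it is to be tracked by one terminal decision, and that the forecast is observed up to that time. Then a linear control is optimal if and only if an explicit number $\varrho$ is at most $1$ (Theorem \ref{thm:main}).
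\end{enumerate}

The mechanism behind (b) is visible in the scalar equation $dY=\E_t[u]\,dt+dW$ on $[0,1]$. The rule $u=2/Y(1)$ has a square-integrable solution with $Y(1)>0$ a.s., and another with $Y(1)<0$ a.s. Use the first when $\theta>0$ and the second otherwise. The resulting decision is a function of its own observation, and that observation reveals the sign of $\theta$, although $\theta$ does not occur in the equation.

The closest analogue of (c) is for Witsenhausen's two-controller problem \cite{Wit}, whose region of affine optimality was recently described by Lu and Li \cite{LL}. In that problem an informed controller chooses the signal freely. Here the signal must equal the conditional expectation of the decision that it provokes, so every competitor has to solve a fixed-point equation exactly.

Several of our tools come from elsewhere. Information inequalities were used to prove linear optimality by Bansal and Ba\c sar \cite{BB}. We use the entropy bound and the drift of F\"ollmer \cite{Fol,Leh}. The efficiency of rare, large signals at low rates is known from \cite{Ver,MN}. A detection phase followed by a confirmation phase appears in \cite{YI}, and zero-error feedback communication with finite mean energy in \cite{PPV}.

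Section \ref{sec:pre} fixes notation and Section \ref{sec:main} states the results. They are proved in Sections \ref{sec:error}--\ref{sec:opt}. Section \ref{sec:end} discusses their scope.

\section{Preliminaries}\label{sec:pre}

Matrices carry the Frobenius inner product and norm $|\cdot|$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function, kernel, random variable or process, and $\|\cdot\|_{\op}$ denotes an operator norm. We write $L^2_\FF$ for the square-integrable $\FF$-progressive processes of any dimension.

A deterministic square-integrable kernel $g$ on $[0,T]^2$ is identified with its integral operator. It is {\it Volterra} if $g(t,s)=0$ for $s>t$. In that case the Cauchy--Schwarz inequality and induction give $\|g^n\|_{\op}\le\|g\|^n/\sqrt{n!}$. Hence $I+g$ is invertible, $(I+g)^{-1}-I$ is Volterra, and
\begin{equation}\label{volt}
\|(I+g)^{-1}\|_{\op}\le\varpi(\|g\|),\qquad \varpi(r)\deq\sum_{n\ge0}r^n/\sqrt{n!}.
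\end{equation}
For an It\^o process $y$ we put $g[y](t)=\int_0^tg(t,s)\,dy(s)$. The {\it $W$-kernel} of $\beta\in L^2_\FF$ is the Volterra kernel $g$ for which $g[W](t)$ is the orthogonal projection of $\beta(t)$ onto the Wiener integrals of $W$. Note that $\|g\|\le\|\beta\|$.

\medskip
\noindent{\bf (A1)} The coefficients in \eqref{state}--\eqref{cost} are deterministic, measurable and bounded.
\medskip

Under (A1) there are $\rho\in\cU$ and a bounded self-adjoint operator $\cR$ on $\cU$ with
$$J(u)=J(0)+2\lan\rho,u\ran+\lan\cR u,u\ran.$$

\noindent{\bf (A2)} There is $\delta>0$ such that $\lan\cR u,u\ran\ge\delta\|u\|^2$ for all $u\in\cU$.
\medskip

Inhomogeneous terms can be included by adding a constant coordinate to $X$. A boundedly invertible coefficient in front of $dW$ in \eqref{obs} can be divided out. Thus the model of \cite{SX} is covered.

Let $\varPi$ and $\varPsi$ solve
$$\dot\varPi+\varPi A+A_2\varPi+A_1=0,\quad\varPi(T)=G;\qquad
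\partial_s\varPsi(t,s)=\varPsi(t,s)A_2(s),\quad\varPsi(t,t)=I.$$
It\^o's formula gives $P(t)=\varPi(t)X(t)+\E_t\int_t^T\varPsi(t,s)(B_1+\varPi B)(s)u(s)\,ds$. Put $H=H_1+H_2\varPi$ and define the {\it anticipation kernel}
$$\varGamma(t,s)\deq H_2(t)\varPsi(t,s)(B_1+\varPi B)(s)\one_{\{s>t\}}.$$
With the superscript $0$ referring to $u=0$, we obtain
\begin{equation}\label{decomp}
dY^u=dY^0+(\cV u+\cG u)\,dt,\qquad dY^0=HX^0\,dt+dW,
\end{equation}
where
$$\cV u\deq H(X^u-X^0),\qquad(\cG u)(t)\deq\E_t\int_t^T\varGamma(t,s)u(s)\,ds.$$
The operator $\cV$ has a bounded Volterra kernel, and $\|\cG\|_{\op}\le\|\varGamma\|$.

Let $\cH\subset L^2(\Omega)$ be the closed linear span of $1$ and the coordinates of $\theta$, $W(t)$ and $W'(t)$, $t\le T$. Define $\cH'$ in the same way without $W$. We call a vector or a process {\it Gaussian} if its coordinates lie in $\cH$. Each $\E_t$ is self-adjoint and preserves $\cH$, so it commutes with the projection onto $\cH$. So do deterministic kernels, and therefore $\cV$, $\cG$, $\cR$ and their adjoints. These operators thus preserve Gaussian processes. For the same reason $\rho$ is Gaussian.

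The following entropy bound is \cite[Proposition 1]{Leh}, applied conditionally on $\zeta$.

\begin{lemma}\label{lem:ent}
Let $W$ be a Brownian motion for some filtration, $b$ a progressive process, and $\zeta$ a random vector measurable at time $0$. On $[0,t]$, the relative entropy of the law of $(\zeta,W+\int_0^\cdot b\,ds)$ with respect to the law of $(\zeta,W)$ is at most $\frac12\E\int_0^t|b|^2ds$.
\end{lemma}

We also need a form of Petersen's lemma \cite{Pet}, which we prove for completeness.

\begin{lemma}\label{lem:pet}
For positive semidefinite $m\times m$ matrices $M,N,K$,
$$\tr(MK)\,\tr(NK)\le(\tr K)^2\max_{|e|=1}\lan Me,e\ran\lan Ne,e\ran.$$
\end{lemma}

\begin{proof}
Let $K$ maximize the left side subject to $K\ge0$ and $\tr K=1$. We may assume that $x=\tr(MK)$ and $y=\tr(NK)$ are positive. The first-order condition says that $\tr[(M/x+N/y)K']\le2$ for every competitor $K'$, with equality at $K$. So the range of $K$ lies in the eigenspace of $M/x+N/y$ for its largest eigenvalue $2$. Since $\tr[(M/x-N/y)K]=0$, the form $M/x-N/y$ is not definite on this eigenspace, and it vanishes at a unit vector $e$ there. Then $\lan Me,e\ran=x$ and $\lan Ne,e\ran=y$.
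\end{proof}

\section{Main results}\label{sec:main}

We start with the regime in which linear controls suffice.

\begin{theorem}\label{thm:weak}
Let {\rm(A1)--(A2)} hold.
\begin{enumerate}[\rm(i)]
\item If $\varGamma=0$, then $X^u(t)-\E[X^u(t)|\sY^u_t]$ is the same for all $u\in\cU_{ad}$.
\item There is $\gamma_0>0$, depending only on $\delta$ and an upper bound for $\|\cR\|_{\op}+\|\rho\|+\|HX^0\|$, with the following property. If $\|\varGamma\|\le\gamma_0$, then there is a linear control $u^*$ such that
$$J(u)\ge J(u^*)+\tfrac\delta2\|u-u^*\|^2,\qquad\forall u\in\cU_{ad}.$$
\end{enumerate}
\end{theorem}

Part (ii) applies whenever $H_2$ is small and the other data are fixed. Part (i) is the fact on which \cite{SX} rests. The arXiv version of that paper obtains it by taking the residual of a conditional expectation to be independent of the conditioning $\sigma$-field. For a nonlinear control only orthogonality is automatic, so we give a different proof.

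Next suppose that $\varGamma\ne0$ in $L^2$. Let $\tau_0\in[0,T)$ be the largest $t$ such that $\varGamma=0$ a.e.\ on $[0,t]\times[0,T]$. For constant coefficients $\varGamma$ is analytic on $\{s>t\}$, so $\tau_0=0$.

\begin{theorem}\label{thm:leak}
Let {\rm(A1)} hold, let the coefficients in \eqref{state}--\eqref{obs} have finitely many discontinuities, and let $\varGamma\ne0$.
\begin{enumerate}[\rm(i)]
\item For each $\tau\in(\tau_0,T)$ there is $t_0\in(\tau_0,\tau)$ such that every $\sF_{t_0}$-measurable random variable with finitely many values is $\sY^u_\tau$-measurable for some $u\in\cU_{ad}$.
\item Suppose that $C=0$, and that $\vartheta$ is a standard normal linear function of $\theta$ independent of $Y^0$. Let $e(\cdot)$ be deterministic and bounded, with $e=0$ on $[0,\tau_0)$ and $\|e\|=1$. For the cost $J_\sigma(u)=\|u-\sigma\vartheta e\|^2$,
$$\min_{u\text{ linear}}J_\sigma(u)=\sigma^2,\qquad\inf_{u\in\cU_{ad}}J_\sigma(u)=o(\sigma^2)\quad\text{as }\sigma\to\infty.$$
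\end{enumerate}
\end{theorem}

We now locate the boundary between the two regimes when the controller first observes and then acts. Let $H(\cdot)$ and $\varGamma(\cdot)$ be bounded measurable matrix functions on $[0,T]$, and let $\varTheta$ be a constant matrix.

\medskip
\noindent{\bf Problem (T).} For $u\in L^2(\sF_T;\R^m)$ let
\begin{equation}\label{obsT}
P(t)=\E_t[u],\qquad dY=[H(t)\theta+\varGamma(t)P(t)]\,dt+dW.
\end{equation}
Call $u$ admissible if it is $\sY^u_T$-measurable. Minimize $J(u)=\E|u-\varTheta\theta|^2$ over admissible $u$.
\medskip

Here {\it linear} means $u=k_0+\int_0^Tk\,dY$, with $k_0$ and $k\in L^2$ deterministic. Problem (T) comes from Problem (F) on $[0,T+1]$: take $X\equiv\theta$, $A_1=A_2=G=0$, $B_1=\one_{\{t>T\}}I$, $(H_1,H_2)=(H,\varGamma)\one_{\{t\le T\}}$, and the running cost $|u(t)-\varTheta\theta\one_{\{t>T\}}|^2$. The decision $\E_T\int_T^{T+1}u(t)\,dt$ is then admissible, produces the same observation, and costs no more.

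For a deterministic square-integrable matrix function $Z$, let
\begin{equation}\label{ode}
\dot\varLambda=-Z(H+\varGamma\varLambda),\quad\varLambda(T)=0;\qquad
\dot\varPhi=-Z\varGamma\varPhi,\quad\varPhi(T)=I,
\end{equation}
and put
$$\bar H\deq H+\varGamma\varLambda,\qquad\bar\varGamma\deq\varGamma\varPhi,\qquad
\varXi\deq\varPhi(0)^\top[\varLambda(0)-\varTheta].$$

\begin{proposition}\label{prop:lin}
The functional $j(Z)=|\varLambda(0)-\varTheta|^2+\|Z\|^2$ has a minimizer. Every minimizer satisfies
\begin{equation}\label{foc}
\varPhi^\top Z=-\varXi\bar H^\top,
\end{equation}
and the corresponding control
\begin{equation}\label{ustar}
u^*=\varLambda(0)\theta+\int_0^TZ\,dW=\int_0^T\varPhi^{-1}Z\,dY
\end{equation}
is optimal among the linear controls of Problem {\rm(T)}, with cost $j(Z)$.
\end{proposition}

Fix any minimizer and define
$$M\deq\int_0^T\bar\varGamma^\top\bar\varGamma\,dt,\qquad
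\cI\deq I+\int_0^T\bar H^\top\bar H\,dt,\qquad N\deq\varXi\cI\varXi^\top,$$
\begin{equation}\label{rho}
\varrho\deq4\max_{|e|=1}\lan Me,e\ran\lan Ne,e\ran.
\end{equation}
The factor $\lan Me,e\ran$ is the signal energy released by an anticipated deviation in the direction $e$. The factor $\lan Ne,e\ran$ measures how much such a deviation can gain from additional information.

\begin{theorem}\label{thm:main}
In Problem {\rm(T)}, suppose that $\int_t^T|\varGamma|^2ds>0$ for every $t<T$. Then $u^*$ is optimal among all admissible controls if and only if $\varrho\le1$. If $\varrho<1$, it is the only optimal control. If $\varrho>1$, some admissible control costs strictly less than every linear one.
\end{theorem}

\begin{corollary}\label{cor:scalar}
In Problem {\rm(T)}, let all variables be scalar, $\varGamma\equiv1$ and $H\equiv h$.
\begin{enumerate}[\rm(i)]
\item If $h=0$, a linear control is optimal if and only if $4T\varTheta^2\le1$.
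\item If $h\ne0$, let $z$ minimize $(h\ee^{zT}-h-\varTheta)^2+Tz^2$ over $\R$. A linear control is optimal if and only if
$$(\ee^{2zT}-1)^2+2z(\ee^{2zT}-1)/h^2\le1.$$
For fixed $h>0$ this fails for all large $\varTheta$.
\item If $h=-\varTheta\ne0$, so that the sensor reads the forecast of the tracking error, the optimal control is unique and linear. The value is $(w^2+2w)/(4T)$, where $w\ee^w=2T\varTheta^2$.
\end{enumerate}
\end{corollary}

\section{The estimation error}\label{sec:error}

The basic estimate bounds what can be learned about a Gaussian estimation error after a drift is added to the observation. The part of that drift which is adapted to the observation does not enter the bound.

\begin{lemma}\label{lem:key}
Let $dY=(\beta+c+b)\,dt+dW$, $Y(0)=0$, with $\beta,c,b\in L^2_\FF$. Suppose that $\beta$ has coordinates in $\cH'$ and that $c$ is progressive for the augmented filtration $\{\sY_t\}$ of $Y$. Let $\xi$ be a centered vector with coordinates in $\cH'$, fix $t\le T$, and put
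$$\ell(s)=\E[\xi\beta(s)^\top],\qquad\eta=\xi-\int_0^t\ell\,dW,\qquad N=\E[\eta\eta^\top].$$
Then for every square-integrable $\sY_t$-measurable vector $v$,
\begin{equation}\label{key}
\Big|\E\Big\lan v,\eta-\int_0^t\ell b\,ds\Big\ran\Big|^2\le\E\lan Nv,v\ran\;\E\int_0^t|b|^2ds.
\end{equation}
\end{lemma}

\begin{proof}
Enlarge $\FF$ by the whole path of $W'$. Then $W$ is still a Brownian motion, and we allow $\beta$ and $b$ to be progressive for the larger filtration. Both sides of \eqref{key} are continuous in $t$ and in $b\in L^2$. Increasing $t$ slightly if $t<T$, we may assume that $v$ is a Borel function of $Y|_{[0,t]}$.

Keeping $Y$ fixed, we redistribute its drift. First move $\E\beta$ into $c$. Next replace $\beta$ by its projection onto a finite-dimensional space of centered elements of $\cH'$ containing the coordinates of $\xi$. Finally replace $c$ by a step process $\sum_ic_i\one_{(t_i,t_{i+1}]}$, where $c_i$ is a Borel function of $Y|_{[0,t_i]}$. Move the last two errors into $b$. They can be made arbitrarily small in $L^2$, and $\ell$, $\eta$ and $N$ do not change. Now $Y$ can be recovered from $Y-\int_0^\cdot c\,ds$, one interval at a time. It therefore suffices to treat the case
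$$c=0,\qquad\beta(s)=\beta_1(s)\zeta,\qquad\xi=\xi_1\zeta,$$
where $\zeta$ is a standard normal vector and $\beta_1,\xi_1$ are deterministic. Then $\ell=\xi_1\beta_1^\top$.

Put $\tilde W=W+\int_0^\cdot b\,ds$. Both
$$Y=\int_0^\cdot\beta_1\zeta\,ds+\tilde W\qquad\text{and}\qquad
\tilde\eta\deq\eta-\int_0^t\ell b\,ds=\xi_1\Big(\zeta-\int_0^t\beta_1^\top d\tilde W\Big)$$
are functionals of $(\zeta,\tilde W)$. Give this pair the law $\mathbb Q$ of $(\zeta,W)$. Then $\tilde\eta$ and $Y|_{[0,t]}$ are jointly normal and uncorrelated, so they are independent, and $\tilde\eta$ has covariance $N$. Hence, for every real $\lambda$,
$$\E^{\mathbb Q}\exp\Big(\lambda\lan v,\tilde\eta\ran-\frac{\lambda^2}2\lan Nv,v\ran\Big)=1.$$
The variational inequality for relative entropy and Lemma \ref{lem:ent} give
$$\lambda\E\lan v,\tilde\eta\ran-\frac{\lambda^2}2\E\lan Nv,v\ran\le\frac12\E\int_0^t|b|^2ds.$$
Optimizing over $\lambda$ proves \eqref{key}.
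\end{proof}

\begin{corollary}\label{cor:key}
Let $Y,c,b,v$ be as in Lemma \ref{lem:key}, but let $\beta\in L^2_\FF$ be any Gaussian process. Put $Y^*=\int_0^\cdot\beta\,ds+W$. If $\eta$ is a centered $\sF_t$-measurable Gaussian vector orthogonal to $Y^*(r)$ for all $r\le t$, then
$$|\E\lan v,\eta\ran|\le2\varpi(\|\beta\|)\,\|v\|\,\|\eta\|\,\|b\|.$$
\end{corollary}

\begin{proof}
Write $\beta=\beta'+g[W]$, where $g$ is the $W$-kernel of $\beta$ and $\beta'$ has coordinates in $\cH'$. Since $g[W]=g[Y]-g(\beta+c+b)$, we have $dY=(\bar\beta+\bar c+\bar b)\,dt+dW$ with
$$\bar\beta=(I+g)^{-1}\beta',\qquad\bar c=(I+g)^{-1}(g[Y]+c),\qquad\bar b=(I+g)^{-1}b.$$
This decomposition satisfies the hypotheses of Lemma \ref{lem:key}.

The same identity with $b=c=0$ shows that $\int_0^r\bar\beta\,ds+W(r)$ lies in the closed linear span of $Y^*|_{[0,r]}$. So it is orthogonal to $\eta$ for $r\le t$. Write $\eta=\xi-\int_0^t\ell\,dW$, where $\xi$ has coordinates in $\cH'$. The orthogonality says that $\ell=\E[\xi\bar\beta^\top]$ on $[0,t]$. Now apply \eqref{key} and \eqref{volt}, and use $\tr N=\|\eta\|^2\ge\int_0^t|\ell|^2ds$.
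\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:weak}]
(i) Let $\eta$ be $X^0(t)$ minus its orthogonal projection onto the closed span of $1$ and $Y^0|_{[0,t]}$. Apply Corollary \ref{cor:key} to \eqref{decomp} with $\beta=HX^0$, $c=\cV u$ and $b=0$. It gives $\E[\eta|\sY^u_t]=0$. Both $X^u-X^0$ and $Y^0=Y^u-\int_0^\cdot\cV u\,ds$ are $\sY^u$-adapted. Hence $X^u(t)-\eta$ is $\sY^u_t$-measurable, and the estimation error equals $\eta$.

(ii) Let $\gamma=\|\varGamma\|\le1$. All constants below depend only on the quantities named in the statement.

{\it Step 1: a stationary linear control.}
Consider the Hilbert space of pairs $\mathbf k=(k_0,k)$, with $k_0\in L^2(0,T)$ and $k$ Volterra, and let $\cE\mathbf k=k_0+k[Y^0]$. The $W$-kernel of $\cE\mathbf k$ is $k(I+g^0)$, where $g^0$ is the $W$-kernel of $HX^0$. By \eqref{volt}, $\|\cE\mathbf k\|$ controls $\|k\|$, and then also $\|k_0\|$. Thus $\cE$ is bounded and bounded below, and $J(\cE\mathbf k)$ is a uniformly convex quadratic function of $\mathbf k$. Choose $r$ so that $J(\cE\mathbf k)\ge J(0)+1$ when $\|\mathbf k\|=r$.

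Suppose that $r\gamma\le\frac12$. For $\|\mathbf k\|\le r$ define the Gaussian process $u_{\mathbf k}=(I-k\cG)^{-1}\cE\mathbf k$. It solves
$$u=k_0+k[\tilde Y^u],\qquad\tilde Y^u\deq Y^0+\int_0^\cdot\cG u\,ds=Y^u-\int_0^\cdot\cV u\,ds.$$
Equivalently, $(I+k\cV)u=k_0+k[Y^u]$. Since $k\cV$ is Volterra, $u_{\mathbf k}$ is admissible and linear.

By the Neumann series, $u_{\mathbf k}-\cE\mathbf k$ and its first two derivatives in $\mathbf k$ are $O(\gamma)$, uniformly on the ball. For small $\gamma$, the function $J(u_{\mathbf k})$ is therefore continuous and convex on the ball, and it exceeds $J(0)$ on the boundary. It attains its minimum at an interior point $\mathbf k$.

Put $u^*=u_{\mathbf k}$, $Y^*=\tilde Y^{u^*}$ and $\cS=(I-k\cG)^{-1}$. The derivative of $u_{\mathbf k}$ in a direction $(k_0',k')$ is $\cS(k_0'+k'[Y^*])$. So the Gaussian process
$$\eta\deq\cS^*(\cR u^*+\rho)\in\cU$$
is orthogonal to every process $k_0'+k'[Y^*]$. For a.e.\ $t$, it follows that $\eta(t)$ is centered and orthogonal to $Y^*|_{[0,t]}$. The norms of $u^*$, $\eta$ and $\beta\deq HX^0+\cG u^*$ are bounded by constants.

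{\it Step 2: comparison with an arbitrary admissible control.}
For $u\in\cU_{ad}$, the process
$$v\deq u-k_0-k[\tilde Y^u]=(I-k\cG)(u-u^*)$$
is $\sY^u$-adapted, and
$$J(u)-J(u^*)=2\lan\eta,v\ran+\lan\cR(u-u^*),u-u^*\ran.$$
Moreover $dY^u=[\beta+\cV u+\cG(u-u^*)]\,dt+dW$. Apply Corollary \ref{cor:key} to $v(t)$ and $\eta(t)$, with $c=\cV u$ and $b=\cG(u-u^*)$, and integrate in $t$. This gives
$$|\lan\eta,v\ran|\le2\varpi(\|\beta\|)\,\|\eta\|\,\|v\|\,\gamma\|u-u^*\|\le c_0\gamma\|u-u^*\|^2$$
for a constant $c_0$. The assertion follows once also $4c_0\gamma\le\delta$.
\end{proof}

\section{Self-fulfilling signals}\label{sec:signal}

We construct one feedback rule that has a self-consistent solution in each cell of a lattice. The choice of the cell carries the message. Write $\mathbf W=(W,W')$.

\begin{lemma}\label{lem:cell}
For each $\kappa\ge4$ there are Borel functions $\mu,q$ on $\R$ satisfying
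\begin{equation}\label{cellbd}
|x+\mu(x)|<\kappa,\qquad\mu(x)^2\le q(x)\le40(|x|+\kappa)^2,\qquad
q(x)\le20\ee^{-\kappa^2/8}\ \text{ if }|x|\le\kappa/4,
\end{equation}
with the following property. Let $t'<t''$, and let $\nu$ be deterministic with $\int_{t'}^{t''}|\nu|^2dt=1$. Let $s$ and $j$ be $\sF_{t'}$-measurable, with $j$ integer-valued and $x=s-2\kappa j$ bounded. Then there is $F\in L^2(\sF_{t''})$ such that $j$ and $F$ are a.s.\ Borel functions of
\begin{equation}\label{S}
S\deq s+\int_{t'}^{t''}\lan\nu,d\mathbf W\ran+\int_{t'}^{t''}|\nu|^2\,\E_t[F]\,dt,
\end{equation}
and $\E_{t'}[F]=\mu(x)$, $\E_{t'}[F^2]=q(x)$.
\end{lemma}

\begin{proof}
Let $\psi(y)=\sin^2\big(\frac\pi2\min\{1,\kappa-|y|\}\big)$ for $|y|<\kappa$, and $\psi(y)=0$ otherwise. This function is $C^1$. Put $f=\psi'/\psi$ on $(-\kappa,\kappa)$. Let $\chi(r,\cdot)$ be the convolution of $\psi$ with the centered normal density of variance $1-r$. It is positive and smooth for $r<1$.

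Take $x$ deterministic at first. Weight the law of a Brownian path $y$ on $[0,1]$, started at $x$, by $\psi(y(1))/\chi(0,x)$. Under the new law $|y(1)|<\kappa$ a.s. By Girsanov's theorem,
\begin{equation}\label{follmer}
y(r)=x+\int_0^r\mu_{r'}\,dr'+\mathsf b(r),\qquad\mu_r=(\partial_y\log\chi)(r,y(r)),
\end{equation}
where $\mathsf b$ is a Brownian motion. Since $\psi'=f\psi$, Bayes' rule shows that $\mu_r$ is the conditional expectation of $F\deq f(y(1))$ given the path up to time $r$. In particular \eqref{follmer} extends to $r=1$. Let $\mu(x)$ and $q(x)$ be the first two moments of $F$. Then $x+\mu(x)$ is the mean of $y(1)$, which proves the first bound.

With $\varphi$ the standard normal density,
$$q(x)=\int_{-\kappa}^\kappa\frac{\psi'(y)^2}{\psi(y)}\varphi(y-x)\,dy\bigg/\int_{-\kappa}^\kappa\psi(y)\varphi(y-x)\,dy.$$
The numerator is supported on the two edges $w\deq\kappa-|y|\in(0,1)$, where $\psi'^2/\psi\le\pi^2$ and $\psi\ge w^2$. On either edge, the logarithmic derivative of $p(w)\deq\varphi(y-x)$ is bounded by $a\deq|x|+\kappa$. Therefore
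$$\int_0^1p\,dw\le(1+\ee)\int_{1/a}^1p\,dw\le4a^2\int_0^1w^2p\,dw,$$
and $q(x)\le4\pi^2a^2$. If $|x|\le\kappa/4$, both edges are at distance at least $\kappa/2$ from $x$. The numerator is then at most $\pi^2\ee^{-\kappa^2/8}$ and the denominator is at least $\frac12$. This proves \eqref{cellbd}.

The drift in \eqref{follmer} is locally Lipschitz on $[0,1)\times\R$. So $y$ is a nonanticipating Borel function of $(x,\mathsf b)$. Apply this function to $x=s-2\kappa j$ and to the Brownian motion defined by
$$\mathsf b(r(t))=\int_{t'}^t\lan\nu,d\mathbf W\ran,\qquad r(t)=\int_{t'}^t|\nu|^2.$$
For $t\in[t',t'']$, the increments of $\mathsf b$ after $r(t)$ are independent of $\sF_t$. Hence $\E_t[F]=\mu_{r(t)}$, and the conditional moments at time $t'$ are as stated. By \eqref{follmer}, $S=2\kappa j+y(1)$. Thus $j$ is the integer nearest to $S/(2\kappa)$, and $F=f(S-2\kappa j)$.
\end{proof}

The example in the introduction is the same construction with $x=0$ and $\psi(y)=y^2\one_{\{\pm y>0\}}$.

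\begin{proof}[\bf Proof of Theorem \ref{thm:leak}]
(i) Choose $\tau'\in(\tau_0,\tau)$ and $s_0\in(\tau',T)$, both continuity points of the coefficients, with $\varGamma(\tau',s_0)\ne0$. Let $w(\cdot)$ be a suitable constant vector on a short interval starting at $s_0$, and zero elsewhere. Then $g\deq\varGamma w$ is continuous and nonzero near $\tau'$.

The quadratic equation in the scalar $\alpha$
\begin{equation}\label{quad}
|\alpha g(t)+C(t)^\top\lambda|^2+|D(t)^\top\lambda|^2=\alpha|g(t)|^2
\end{equation}
has the simple root $\alpha=1$ at $\lambda=0$. So it has a positive continuous root $\alpha(t,\lambda)$ near $(\tau',0)$. By Peano's theorem, the equation
$$-\dot\lambda=A^\top\lambda+\alpha(t,\lambda)H^\top g,\qquad\lambda(\tau')=0,$$
has a solution on some interval $[t_0,\tau']$ with $\tau_0<t_0<\tau'$. Along it, put
$$\sigma_0^2=\int_{t_0}^{\tau'}\alpha|g|^2dt,\qquad\nu=\sigma_0^{-1}(\alpha g+C^\top\lambda,\;D^\top\lambda).$$
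By \eqref{quad}, $|\nu|^2=\alpha|g|^2/\sigma_0^2$, which has integral $1$.

Let $i$ be $\sF_{t_0}$-measurable with values in $\{1,\dots,n\}$. Let $u_1,\dots,u_n$ be deterministic square-integrable functions vanishing on $[0,\tau]$. For $F\in L^2(\sF_{\tau'})$ consider
\begin{equation}\label{ui}
u=u_i+\sigma_0^{-1}wF.
\end{equation}
On $[t_0,\tau']$ we have $dY^u=(HX^0+\varGamma u_i+\sigma_0^{-1}g\,\E_t[F])\,dt+dW$. It\^o's formula for $\lan\lambda,X^0\ran$ shows that $S=\sigma_0^{-1}\int_{t_0}^{\tau'}\alpha\lan g,dY^u\ran$ has the form \eqref{S}, with
$$s=\sigma_0^{-1}\Big[\lan\lambda(t_0),X^0(t_0)\ran+\int_{t_0}^{\tau'}\alpha\lan g,\varGamma u_i\ran\,dt\Big].$$
Take $\kappa=4$, choose $j\equiv i\pmod n$ with $|s-2\kappa j|\le n\kappa$, and let $F$ be given by Lemma \ref{lem:cell}. Then $i$ and $F$ are $\sY^u_{\tau'}$-measurable. As $u=0$ on $[0,\tau']$, the control $u$ is admissible. This proves (i). Note that $\E F^2\le640(n+1)^2$, whatever the functions $u_1,\dots,u_n$ are.

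(ii) Given $\varepsilon>0$, choose $\tau>\tau_0$ and a function $\hat\vartheta$ of $\vartheta$ with finitely many values such that $\|\vartheta e-\hat\vartheta e\one_{(\tau,T]}\|\le\varepsilon$. Use \eqref{ui} with $u_i=\sigma\hat\vartheta e\one_{(\tau,T]}$. Then $J_\sigma(u)^{1/2}\le\sigma\varepsilon+O(1)$ as $\sigma\to\infty$. So the infimum is $o(\sigma^2)$.

Now let $u=k_0+k[Y^u]$ be linear. We use a triangular factorization in the manner of Gohberg and Krein \cite{GK}. Let $\tilde\varGamma=\cV+\varGamma$ as a deterministic kernel, and let $U$ be the $W$-kernel of $u$. Split $\tilde\varGamma U=g_++g_-$ into its parts below and above the diagonal. Since $C=0$, the drift of $Y^u$ has $W$-kernel $g_+$. Hence $U=k(I+g_+)$, and
$$(I-\tilde\varGamma k)(I+g_+)=I-g_-.$$
Both $g_+$ and the adjoint of $g_-$ are Volterra, so $I-\tilde\varGamma k$ is invertible. The function $y(t)=\E[\vartheta u(t)]$ satisfies $y=k\tilde\varGamma y$. Thus $(I-\tilde\varGamma k)\tilde\varGamma y=0$, which gives $\tilde\varGamma y=0$ and then $y=0$. Consequently $J_\sigma(u)=\sigma^2+\|u\|^2$, and the minimum is attained at $u=0$.
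\end{proof}

\section{The optimal control}\label{sec:opt}

Throughout this section we consider Problem (T). We first remove a linear feedback from the loop.

\begin{lemma}\label{lem:change}
Let $Z\in L^2$ be deterministic and $u^*=\varLambda(0)\theta+\int_0^TZ\,dW$. With $v_t=\E_t[v]$, the map
\begin{equation}\label{uv}
v\mapsto u=u^*+\varPhi(0)v_0+\int_0^T\varPhi(t)\,dv_t
\end{equation}
is a bijection of $L^2(\sF_T;\R^m)$. The control $u$ is admissible if and only if $v$ is a.s.\ a function of the path of
\begin{equation}\label{Ybar}
\bar Y=\int_0^\cdot(\bar H\theta+\bar\varGamma v_t)\,dt+W.
\end{equation}
The control $u^*$ satisfies \eqref{ustar}. If \eqref{foc} holds, then
\begin{equation}\label{square}
J(u)-J(u^*)=\E|v|^2+2\E\lan v,\tilde\eta\ran,\qquad
\tilde\eta\deq\varXi\Big(\theta-\int_0^T\bar H^\top(dW+\bar\varGamma v_t\,dt)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The map is a bijection because $\varPhi$ and $\varPhi^{-1}$ are bounded. Put $\varphi(t)=\E_t[u]-\varLambda(t)\theta-\varPhi(t)v_t$. By \eqref{ode},
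$$\varphi(0)=0,\qquad d\varphi=Z\,d\bar Y,\qquad dY=d\bar Y+\varGamma\varphi\,dt,\qquad u=\varphi(T)+v.$$
It follows that $\varphi(t)=\varPhi(t)\int_0^t\varPhi^{-1}Z\,dY$. So each of $Y$ and $\bar Y$ determines $\varphi$ and the other. This proves the assertion on admissibility. Taking $v=0$ gives \eqref{ustar}.

Assume \eqref{foc}. The It\^o isometry gives
$$\E\lan u-u^*,u^*-\varTheta\theta\ran=\E\Big\lan v,\varXi\theta+\int_0^T\varPhi^\top Z\,dW\Big\ran
=\E\Big\lan v,\varXi\Big(\theta-\int_0^T\bar H^\top dW\Big)\Big\ran.$$
It\^o's formula for $|\varPhi(t)v_t|^2$ gives
$$\E|u-u^*|^2=\E|v|^2+2\E\int_0^T\lan v_t,\varPhi^\top Z\bar\varGamma v_t\ran\,dt
=\E|v|^2-2\E\Big\lan v,\varXi\int_0^T\bar H^\top\bar\varGamma v_t\,dt\Big\ran.$$
These two identities yield \eqref{square}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:lin}]
A minimizing sequence for $j$ is bounded in $L^2$, so the corresponding functions $\varLambda$ are bounded and equicontinuous. Along a subsequence $Z$ converges weakly and $\varLambda$ uniformly. The limit solves \eqref{ode} and is a minimizer. The derivative of $\varLambda(0)$ in a direction $Z_1$ is $\varPhi(0)\int_0^T\varPhi^{-1}Z_1\bar H\,dt$, which gives \eqref{foc}. By Lemma \ref{lem:change}, $u^*$ is linear, and its cost is $j(Z)$.

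It remains to show that every linear control $u=k_0+\int_0^Tk\,dY$ costs at least $\min j$. Put $\varUpsilon(t)=I-\int_t^Tk\varGamma\,ds$ and $a(t)=\int_t^TkH\,ds$. Conditioning on $\sF_t$ gives
$$\varUpsilon(t)P(t)=k_0+\int_0^tk\,dY+a(t)\theta.$$
Comparing martingale parts, we find $\varUpsilon\,dP=k\,dW$. Let $Z$ now denote the mean of the $dW$-integrand of $P$, and let $\varLambda,\varPhi$ correspond to it. Then $k=\varUpsilon Z$, so $\dot\varUpsilon=\varUpsilon Z\varGamma$ and $\varUpsilon=\varPhi^{-1}$. Hence $dP=Z\,dW$ and $\varPhi a=\varLambda$. Therefore
$$u=\varPhi(0)k_0+\varLambda(0)\theta+\int_0^TZ\,dW,\qquad J(u)=|\varPhi(0)k_0|^2+j(Z).\qedhere$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $u$ be admissible and let $v$ correspond to it by \eqref{uv}. Apply Lemma \ref{lem:key} to $\bar Y$, with $\beta=\bar H\theta$, $c=0$, $b=\bar\varGamma v_t$, $\xi=\varXi\theta$ and $t=T$. The covariance in that lemma is $\varXi\cI\varXi^\top=N$. Jensen's inequality gives $\|b\|^2\le\E\lan Mv,v\ran$. By Lemma \ref{lem:pet} with $K=\E[vv^\top]$,
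$$|\E\lan v,\tilde\eta\ran|^2\le\E\lan Nv,v\ran\,\E\lan Mv,v\ran\le\frac\varrho4\big(\E|v|^2\big)^2.$$
So \eqref{square} yields $J(u)-J(u^*)\ge(1-\sqrt\varrho)\,\E|v|^2$. This proves optimality for $\varrho\le1$ and uniqueness for $\varrho<1$.

Now let $\varrho>1$. We construct a large deviation from $u^*$ on a rare event, and then make it exactly admissible.

{\it Step 1: the rare event.}
Let $e$ be a maximizer in \eqref{rho}. Put $g=\bar\varGamma e$ and $n_0=\lan Ne,e\ran$. Since $4\|g\|^2n_0>1$, there is $\lambda>0$ with
\begin{equation}\label{lambda}
2\lambda n_0>1,\qquad\lambda^2n_0<\|g\|^2.
\end{equation}
Define
$$\epsilon=-\lambda\varXi^\top e,\qquad\theta_0=\int_0^T\bar H^\top g\,dt+\cI\epsilon,\qquad k=g+\bar H\epsilon.$$
For $t_1\le T$ let
$$a_1=\int_0^{t_1}\lan k,\bar H\theta_0+g\ran\,dt,\qquad
\sigma^2=\Big|\int_0^{t_1}\bar H^\top k\,dt\Big|^2+\int_0^{t_1}|k|^2dt.$$
We have $\int_0^T\bar H^\top k\,dt=\theta_0-\epsilon$ and
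$$\int_0^T\lan k,g\ran\,dt=\|g\|^2+\lan\epsilon,\theta_0\ran-\lambda^2n_0=\|k\|^2-\lan\theta_0-\epsilon,\epsilon\ran.$$
Hence, for $t_1=T$,
$$a_1=\sigma^2=|\theta_0|^2+\|g\|^2-\lambda^2n_0>|\theta_0|^2.$$
By continuity we can fix $t_1<T$ and a number $a$ with $\sigma>0$ and
\begin{equation}\label{gap}
\sigma|\theta_0|<a<a_1.
\end{equation}
Fix $t_2\in(t_1,T)$. By the hypothesis on $\varGamma$, there is $e'\in\R^m$ such that $g'=\bar\varGamma e'$ satisfies $\int_{t_2}^T|g'|^2dt=1$.

Let $L$ be large. Constants below do not depend on $L$. Put
$$E=\{|\theta-L\theta_0|\le1\},\qquad p=\PP(E)\ge\exp\big(-\tfrac12L^2|\theta_0|^2-O(L)\big).$$
We look for $v$ of the form
\begin{equation}\label{v}
v=Le\one_E+e'F,\qquad\E_{t_1}[F]=0.
\end{equation}

{\it Step 2: detection.}
For any such $F$, we have $d\bar Y=(\bar H\theta+Lg\one_E)\,dt+dW$ on $[0,t_1]$. So the event
$$\hat E=\Big\{\int_0^{t_1}\lan k,d\bar Y\ran>aL\Big\}$$
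does not depend on $F$. Outside $E$, this statistic agrees with a centered normal variable of variance $\sigma^2$. Thus $\PP(\hat E\setminus E)\le\exp(-a^2L^2/(2\sigma^2))$. On $E$ it equals $a_1L+O(1)+\int_0^{t_1}\lan k,dW\ran$, and the last term is independent of $E$. Let $\varDelta$ be the symmetric difference of $E$ and $\hat E$. The two inequalities in \eqref{gap} give, for some $c>0$ and all large $L$,
\begin{equation}\label{err}
\PP(\varDelta)\le p\,\ee^{-cL^2}.
\end{equation}

{\it Step 3: confirmation.}
The statistic $S=\int_{t_2}^T\lan g',d\bar Y\ran$ has the form \eqref{S}, with $\nu=(g',0)$ and
$$s=\int_{t_2}^T\lan g',\bar H\theta+Lg\one_E\ran\,dt.$$
This $s$ is $\sF_0$-measurable. Take $\kappa=L^2$. We use odd cells on $\varDelta$ and even cells outside $\varDelta$.

Let $j_0$ be the least integer of the required parity that minimizes $|s-2\kappa j_0|$. Put $x_0=s-2\kappa j_0$, so that $|x_0|\le2\kappa$. Let $j_1=j_0-2$ if $\mu(x_0)\ge0$, and $j_1=j_0+2$ otherwise. Put $x_1=s-2\kappa j_1$. By \eqref{cellbd},
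$$2\kappa\le|x_1|\le6\kappa,\qquad|\mu(x_1)|>\kappa,\qquad\mu(x_0)\mu(x_1)\le0.$$
All these variables are $\sF_{t_1}$-measurable. Using $W(t_2)-W(t_1)$ as a source of randomness, let $j=j_1$ with conditional probability
$$\alpha=\frac{|\mu(x_0)|}{|\mu(x_0)|+|\mu(x_1)|}\le\frac{\sqrt{q(x_0)}}\kappa,$$
and let $j=j_0$ otherwise.

Let $F$ be given by Lemma \ref{lem:cell} on $[t_2,T]$. Then
$$\E_{t_1}[F]=(1-\alpha)\mu(x_0)+\alpha\mu(x_1)=0,$$
as \eqref{v} requires. The statistic $S$ determines $j$ and $F$. The parity of $j$, together with $\one_{\hat E}$, determines $\one_E$. So $v$ is a function of $\bar Y$, and the corresponding $u$ is admissible.

{\it Step 4: the cost.}
By \eqref{cellbd},
$$Q\deq\E_{t_1}[F^2]\le q(x_0)+\alpha q(x_1)=O\big(\kappa\sqrt{q(x_0)}\,\big).$$
Thus $Q=O(\kappa^2)$ everywhere. Outside $\varDelta\cup\{|s|>\kappa/4\}$ we have $x_0=s$, so $Q=O(\kappa\ee^{-\kappa^2/16})$ there. Since $s=O(|\theta|+L)$, we have $\PP(|s|>\kappa/4)\le\ee^{-c'L^4}$ for some $c'>0$ and large $L$. Together with \eqref{err}, this gives
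$$\E\big[Q+\sqrt Q\,\big]=o(p).$$

For the $v$ in \eqref{v},
$$\tilde\eta=\varXi\Big(\theta-L\one_E\int_0^T\bar H^\top g\,dt-\int_0^T\bar H^\top dW-\int_{t_1}^T\bar H^\top g'\,\E_t[F]\,dt\Big).$$
The last two terms have mean zero given $\sF_0$. Therefore
$$\E\lan Le\one_E,\tilde\eta\ran=pL^2\lan e,\varXi\cI\epsilon\ran+O(pL)=-pL^2\lambda n_0+O(pL).$$
The variable $F$ is orthogonal to the $\sF_{t_1}$-measurable terms of $\tilde\eta$. The conditional Cauchy--Schwarz inequality, applied to the other terms, gives $\E\lan e'F,\tilde\eta\ran=O(\E[\sqrt Q+Q])=o(p)$. Finally, $\E|v|^2=pL^2+o(p)$. By \eqref{square},
$$J(u)-J(u^*)=pL^2(1-2\lambda n_0)+O(pL).$$
By \eqref{lambda}, this is negative for large $L$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:scalar}]
If $h=0$, then $\varLambda\equiv0$ for every $Z$. The minimizer is $Z=0$, with $M=T$ and $N=\varTheta^2$. This proves (i).

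If $h\ne0$, then \eqref{ode} gives $\bar H=h\varPhi$. By \eqref{foc}, every minimizer is a constant $z=-h\varXi$. For constants, $\varPhi(t)=\ee^{z(T-t)}$ and $j$ is the function in (ii). Moreover
$$2zM=\ee^{2zT}-1,\qquad N=z^2(h^{-2}+M),$$
so $\varrho=4MN$ is the expression in (ii). For $h>0$ and $\varTheta\to\infty$, the choice $z=T^{-1}\log(1+\varTheta/h)$ shows that $\min j=O(\log^2\varTheta)$. This forces the minimizers to tend to $+\infty$, and so $\varrho\to\infty$.

If $h=-\varTheta$, the minimizer solves $z=-h^2\ee^{2zT}$. Substitution gives $\varrho=1-\ee^{4zT}<1$ and $j(z)=-z+Tz^2$. Put $w=-2zT$ to obtain (iii).
\end{proof}

\section{Concluding remarks}\label{sec:end}

The extension proposed in \cite{SX} holds for the system \eqref{state}--\eqref{obs} when the anticipation kernel vanishes. Otherwise, under the hypotheses of Theorem \ref{thm:leak}, the control can change what is known. Linear controls remain optimal for weak anticipation, and in Problem (T) they remain optimal exactly up to $\varrho=1$.

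Three questions are left open. First, the exact criterion is proved only for Problem (T); with a diffusing hidden state and continuous action we have the two one-sided Theorems \ref{thm:weak} and \ref{thm:leak}. Second, for $\varrho>1$ we do not determine the value or prove that it is attained. Third, the definition of $\cU_{ad}$ allows a choice among the self-consistent solutions of a feedback rule, and our nonlinear controls use this freedom. The lower bounds hold a fortiori for rules with a unique solution, but the region of linear optimality in that smaller class may be larger.

\end{document}
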